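# AN ITERATIVE METHOD FOR FIXED POINT AND SPLIT GENERALIZED EQUILIBRIUM PROBLEMS WITH A VISCOSITY MAPPING THAT IS CONTRACTIVE ONLY ON THE SOLUTION SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma\neq\emptyset$ be the set of common solutions of a monotone split generalized equilibrium problem and the fixed point problem of a demimetric mapping $S$ in real Hilbert spaces, where $I-S$ is demiclosed at zero. The viscosity method of Olona and Narain approximates the point $p=P_\Gamma f(p)$ for a contraction $f$ of the whole feasible set. We give a method with fixed storage that converges strongly to this point when $f$ is only continuous at the points of $\Gamma$ and is a contraction on $\Gamma$ with a known constant. No error bound or compactness is assumed. A variant covers operators that are continuous at the points of $\Gamma$, bounded on its bounded subsets, and strongly monotone on $\Gamma$ with a known modulus. We also prove two negative results, both for affine nonexpansive $f$. No scheme with prescribed coefficients converges on the whole of the new class of problems, and neither does any deterministic resolvent method that is not given a bound on the contraction constant.

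*2020 Mathematics Subject Classification:* 47J25, 65J15, 65K15, 90C33.

*Keywords:* Split equilibrium problem, demimetric mapping, viscosity method, hierarchical variational inequality, strong convergence.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, and $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $P_D$ is the metric projection onto a closed convex set $D$.

For $F,\phi:C\times C\to\mathbb R$, the *generalized equilibrium problem* asks for $x\in C$ with

$$F(x,y)+\phi(x,y)\ge 0,\quad\forall\, y\in C.\tag{1.1}$$

We write $GEP(F,\phi)$ for its solution set. The case $\phi=0$ is the equilibrium problem of Blum and Oettli [1].

Let $F_1,\phi_1$ be bifunctions on $C$, let $F_2,\phi_2$ be bifunctions on $Q$, and let $L:H_1\to H_2$ be bounded and linear. The *split generalized equilibrium problem* of Kazmi and Rizvi [6] asks for $x\in GEP(F_1,\phi_1)$ with $Lx\in GEP(F_2,\phi_2)$. Adding the fixed point problem of a mapping $S:H_1\to H_1$ leads to the set

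$$\Gamma=\{x\in Fix(S)\cap GEP(F_1,\phi_1): Lx\in GEP(F_2,\phi_2)\}.\tag{1.2}$$

In 2025, Olona and Narain [12] proposed the following iteration for a demimetric $S$, where $T^i_r$ is the resolvent of $F_i+\phi_i$:

$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=\alpha_nw_n+(1-\alpha_n)T^1_{r_n}\big(w_n-\gamma_nL^*(I-T^2_{r_n})Lw_n\big),\\
x_{n+1}=\delta_nf(x_n)+\mu_nx_n+\lambda_n\big(\beta_ny_n+(1-\beta_n)Sy_n\big).
\end{cases}\tag{1.3}$$

Here $f:C\to C$ is a contraction with a given constant $\tau$. Their Theorem 3.3 states that $\{x_n\}$ converges strongly to the point

$$p=P_\Gamma f(p).\tag{1.4}$$

Its proof uses demiclosedness of $I-S$ at zero and control conditions on the parameters. We include such conditions explicitly among our hypotheses.

Iterations of this kind go back to Halpern [5], Moudafi [10] and Xu [16]. Suzuki [15] allowed Meir–Keeler contractions and deduced viscosity convergence from Halpern convergence for nonexpansive mappings. Yamada [17] and Yamada and Ogura [18] replaced $I-f$ by an operator that is Lipschitz and strongly monotone on the range of the iterated mapping. Related results for quasi-nonexpansive, demicontractive and demimetric mappings are in [3, 7, 8]. Maingé and Moudafi [9] treated nonexpansive $f$ under further assumptions, including an error bound. Recently, Sulaver [14] found sharp conditions on vanishing resolvent parameters for viscosity equilibrium and split iterations, again with a contraction on the whole domain.

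In these results the contraction or monotonicity hypothesis is imposed on a set that is in general much larger than the solution set. Problem (1.4), however, involves only the values of $f$ on $\Gamma$. The distinction matters in practice. An objective may be strongly convex on $\Gamma$ and concave in other directions, as with the ellipticity on the kernel that occurs in saddle point problems [2]. In infinite dimensions a penalty term need not restore convexity (Example 4.1).

If $P_\Gamma$ could be evaluated to a prescribed accuracy, Banach's iteration for $P_\Gamma f$ would solve (1.4). Without an error bound, the usual approximations to $P_\Gamma$ come with no accuracy guarantee, and $f$ may amplify their errors. In this article we overcome this difficulty as follows.

1. We obtain strong convergence to (1.4) when $f$ is continuous at the points of $\Gamma$ and is a contraction on $\Gamma$ with a known constant. It is enough that $P_\Gamma f$ contracts $\Gamma$ towards $p$ with a known constant. A one-sided condition on $\Gamma$ with a known gauge also suffices if $f$ is bounded on bounded subsets of $\Gamma$ (Theorem 3.6).
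2. The method contains a nonlinear safeguard. We show that every scheme with prescribed coefficients fails on the new class, whatever its weights, inertial terms or inner loops (Theorem 4.2).
3. The method uses the constant $\tau$, whereas (1.3) does not. We show that every deterministic resolvent method that is not given such a constant fails on the new class (Theorem 4.3).

We know of no earlier strong convergence theorem in this generality that imposes the contraction or monotonicity hypothesis on the solution set alone. Our method is restarted and uses (1.3), with a constant in place of $f$, as an inner routine. Repeating a computation with improving approximations to an unavailable oracle is the idea behind Shoenfield's limit lemma [13]. The proof of Theorem 4.3 uses a resisting oracle in the manner of Nemirovsky and Yudin [11].

Section 2 collects definitions and lemmas. Section 3 contains the algorithm and its convergence analysis. Section 4 gives an example and the two negative results.

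## 2. Preliminaries

**Definition 2.1.** A mapping $S:H_1\to H_1$ with $Fix(S)\ne\emptyset$ is *$k$-demimetric*, where $k<1$, if

$$\langle x-q,x-Sx\rangle\ge\frac{1-k}{2}\|x-Sx\|^2,\quad\forall\,x\in H_1,\ q\in Fix(S).\tag{2.1}$$

The mapping $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$. A *gauge* is a continuous, strictly increasing function $\psi$ from $[0,\infty)$ onto $[0,\infty)$.

A point $q$ that satisfies the inequality in (2.1) for every $x$ is a fixed point, as the choice $x=q$ shows. Thus $Fix(S)$ is an intersection of closed convex sets. We also recall that, for $q\in D$, we have $q=P_Da$ if and only if $\langle a-q,y-q\rangle\le0$ for all $y\in D$.

**Assumption 2.2.** The bifunction $G:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(x+t(z-x),y)\le G(x,y)$;
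- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

If $F$ and $\phi$ satisfy [12, Assumption 2.5] and $\phi$ is monotone, as required in [12, Lemma 2.6], then $G=F+\phi$ satisfies Assumption 2.2. We put $EP(G)=GEP(G,0)$.

**Lemma 2.3.** ([1, 4]) *Let $G$ satisfy Assumption 2.2 and let $r>0$. For every $x\in H_1$ there is exactly one point $T_rx\in C$ such that*

$$G(T_rx,y)+\frac1r\langle y-T_rx,T_rx-x\rangle\ge0,\quad\forall\,y\in C.$$

*The mapping $T_r$ is firmly nonexpansive, and $Fix(T_r)=EP(G)$ is closed and convex.*

In particular, for $q\in EP(G)$,

$$\langle x-T_rx,x-q\rangle\ge\|x-T_rx\|^2,\qquad \|T_rx-q\|^2\le\|x-q\|^2-\|x-T_rx\|^2.\tag{2.2}$$

The next fact is standard.

**Lemma 2.4.** *Let $G$ satisfy Assumption 2.2. If $\inf_ir_i>0$, $v_i\rightharpoonup x$ and $v_i-T_{r_i}v_i\to0$, then $x\in EP(G)$.*

*Proof.* Put $s_i=T_{r_i}v_i$. Then $s_i\rightharpoonup x$, so $x\in C$. For $y\in C$, (A2) gives

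$$G(y,s_i)\le r_i^{-1}\langle y-s_i,s_i-v_i\rangle\to0.$$

By (A4), $G(y,x)\le0$ for all $y\in C$. With $y_t=x+t(y-x)$ and $0<t<1$, we obtain

$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,x)\le tG(y_t,y).$$

Now (A3) gives $G(x,y)\ge0$. $\square$

## 3. Main result

In this section $F_1+\phi_1$ and $F_2+\phi_2$ satisfy Assumption 2.2 on $C$ and $Q$, with resolvents $T^1_r$ and $T^2_r$. The operator $L$ is bounded and linear, $S$ is $k$-demimetric, and $I-S$ is demiclosed at zero. The set $\Gamma$ in (1.2) is then closed and convex, and we assume that it is nonempty.

**Assumption 3.1.** The mapping $f:H_1\to H_1$ is continuous at every point of $\Gamma$, and there is $p\in\Gamma$ for which one of the following holds.

**(a)** For a given $\tau\in(0,1)$,

$$\|P_\Gamma f(x)-p\|\le\tau\|x-p\|,\quad\forall\,x\in\Gamma.$$

**(b)** The mapping $f$ is bounded on bounded subsets of $\Gamma$ and, for a given gauge $\psi$,

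$$\langle x-f(x),x-p\rangle\ge\psi(\|x-p\|)\,\|x-p\|,\quad\forall\,x\in\Gamma.$$

In case (a) we put $\psi(t)=(1-\tau)t$. If $f$ is defined only on $C$, we replace it by $f\circ P_C$.

The control sequences satisfy the following conditions for some $\kappa\in(0,1)$:

- (C1) $\delta_i>0$, $\mu_i\ge0$, $\lambda_i\ge\kappa$, $\delta_i+\mu_i+\lambda_i=1$, $\delta_i\to0$ and $\sum_i\delta_i=\infty$;
- (C2) $\epsilon_i\ge0$ and $\epsilon_i/\delta_i\to0$;
- (C3) $0\le\alpha_i\le1-\kappa$, $\ \kappa\le1-\beta_i\le1-k-\kappa$ and $r_i\ge\kappa$.

**Inner routine.** Given $a\in H_1$ and $l\ge1$, put $u_0=u_1=a$. For $i=1,\dots,l$, compute

$$\begin{cases}
w_i=u_i+\theta_i(u_i-u_{i-1}),\\
b_i=(I-T^2_{r_i})Lw_i,\qquad v_i=w_i-\gamma_iL^*b_i,\\
y_i=\alpha_iw_i+(1-\alpha_i)T^1_{r_i}v_i,\\
\hat y_i=\beta_iy_i+(1-\beta_i)Sy_i,\\
u_{i+1}=\delta_ia+\mu_iu_i+\lambda_i\hat y_i,
\end{cases}\tag{3.1}$$

where $\theta_i\ge0$ satisfies $\theta_i\|u_i-u_{i-1}\|\le\epsilon_i$, and

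$$\gamma_i\ge\kappa,\qquad\gamma_i\|L^*b_i\|^2\le\|b_i\|^2.\tag{3.2}$$

Return $\Pi_l(a)=u_{l+1}$. The choices of $\theta_i$ and $\gamma_i$ may differ from one call to another.

One may take $\gamma_i=\min\{1,\|b_i\|^2/\|L^*b_i\|^2\}$, with $\gamma_i=1$ if $L^*b_i=0$. This satisfies (3.2) for $\kappa\le(1+\|L\|^2)^{-1}$. Since $\kappa$ can always be decreased, the norm of $L$ need not be known.

---

**Algorithm.**

**Initialization:** Choose $x_0\in H_1$ and any positive integers $l_n\to\infty$ and $m_n\to\infty$.

**Iterative process:** For $n\ge1$, compute $x_n$ as follows.

*Step 1.* Put

$$z_0=c_0=\Pi_{l_n}(x_0),\qquad\rho_0=1+\psi^{-1}(\|z_0-f(z_0)\|).$$

*Step 2.* For $j=0,\dots,m_n-1$, put $g_j=z_j-f(z_j)$. In case (a), set $t_j=1$ and $\rho_{j+1}=\tau\rho_j$. In case (b), set

$$\sigma_j=\psi(\rho_j/2),\qquad t_j=\frac{\rho_j\sigma_j}{2(\|g_j\|^2+\sigma_j^2)},\qquad\rho_{j+1}=\sqrt{\rho_j^2-\tfrac12t_j\rho_j\sigma_j}.\tag{3.3}$$

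Then compute

$$z_{j+1}=\Pi_{l_n}(z_j-t_jg_j),\tag{3.4}$$

$$c_{j+1}=c_j+\frac{\Delta_j}{\max\{\Delta_j,\|z_{j+1}-c_j\|\}}\,(z_{j+1}-c_j),\qquad\Delta_j=6(\rho_j-\rho_{j+1}).\tag{3.5}$$

*Step 3.* Put $x_n=c_{m_n}$.

---

In case (b) we have $0<\frac12t_j\rho_j\sigma_j\le\rho_j^2/4$. Hence $0<\rho_{j+1}<\rho_j$ in both cases, and all steps are well defined. The number of stored vectors does not depend on $n$.

Formula (3.5) is the safeguard: $c_j$ moves towards $z_{j+1}$, but by a distance of at most $\Delta_j$.

We begin with one step of the inner routine.

**Lemma 3.2.** *Let $w\in H_1$. Form $b,v,y,\hat y$ from $w$ as in (3.1), with parameters $\alpha,\beta,\gamma,r$ satisfying (C3) and (3.2). Put*

$$R=\gamma\|b\|^2+\|v-T^1_rv\|^2+\|y-Sy\|^2.$$

*Then, for every $q\in\Gamma$,*

$$\|\hat y-q\|^2\le\|w-q\|^2-\kappa^2R,\qquad\|\hat y-w\|\le(3-k)\sqrt R.\tag{3.6}$$

*Moreover, if $w_i\rightharpoonup x$ and the corresponding numbers $R_i$ tend to zero, then $x\in\Gamma$.*

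*Proof.* By (2.2) and (3.2),

$$\|v-q\|^2\le\|w-q\|^2-2\gamma\|b\|^2+\gamma^2\|L^*b\|^2\le\|w-q\|^2-\gamma\|b\|^2.$$

Applying (2.2) to $T^1_r$ and using convexity of the squared norm, we get

$$\|y-q\|^2\le\|w-q\|^2-(1-\alpha)\big(\gamma\|b\|^2+\|v-T_r^1v\|^2\big).$$

Since $\hat y=y-(1-\beta)(y-Sy)$, inequality (2.1) gives

$$\|\hat y-q\|^2\le\|y-q\|^2-(1-\beta)(\beta-k)\|y-Sy\|^2.$$

By (C3), the numbers $1-\alpha$, $1-\beta$ and $\beta-k$ are at least $\kappa$. This proves the first estimate in (3.6).

Next, $\|v-w\|^2\le\gamma\|b\|^2\le R$, so $\|y-w\|\le2\sqrt R$. Also $\|\hat y-y\|\le(1-k)\sqrt R$. This proves the second estimate.

Finally, let $w_i\rightharpoonup x$ and $R_i\to0$. Then $v_i\rightharpoonup x$, $y_i\rightharpoonup x$ and $Lw_i\rightharpoonup Lx$, while $b_i$, $v_i-T^1_{r_i}v_i$ and $y_i-Sy_i$ tend to zero. Lemma 2.4 and demiclosedness give $x\in\Gamma$. $\square$

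The next lemma is Halpern convergence in a form that allows a different anchor in each call. It does not require continuity of $S$.

**Lemma 3.3.** *If $a_n\to a$ and $l_n\to\infty$, then $\Pi_{l_n}(a_n)\to P_\Gamma a$.*

*Proof.* Put $q=P_\Gamma a$ and $M=\|a-q\|+1+\sup_i\epsilon_i/\delta_i$. Consider any call with an anchor $a'$ such that $\|a'-a\|\le1$. By (3.6),

$$\|u_{i+1}-q\|\le\delta_i\|a'-q\|+(1-\delta_i)\|u_i-q\|+\epsilon_i\le(1-\delta_i)\|u_i-q\|+\delta_iM.$$

Hence $\|u_i-q\|\le M$ for all $i$. Since $\epsilon_i\le M\delta_i\le M$, it follows that $\|w_i-q\|\le2M$ and

$$\|w_i-q\|^2\le\|u_i-q\|^2+3M\epsilon_i,\qquad\|u_{i+1}-w_i\|\le4M\delta_i+\|\hat y_i-w_i\|.\tag{3.7}$$

Fix $\eta>0$. We claim that there is $K>0$ such that

$$\langle a-q,w-q\rangle+M\|\hat y-w\|\le\eta+KR\tag{3.8}$$

whenever $\|w-q\|\le2M$ and the parameters are as in Lemma 3.2.

The left side of (3.8) is at most $6M^2$. If the claim were false, there would therefore be a bounded sequence of points $w$ along which $R\to0$ and the left side exceeds $\eta$. By Lemma 3.2, a subsequence converges weakly to some $x\in\Gamma$. Along it the left side tends to $\langle a-q,x-q\rangle\le0$, a contradiction.

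From (3.7) and (3.8),

$$\langle a'-q,u_{i+1}-q\rangle\le M\|a'-a\|+4M^2\delta_i+\eta+KR_i.$$

Using $\|\xi+\zeta\|^2\le\|\xi\|^2+2\langle\zeta,\xi+\zeta\rangle$, convexity, (3.6) and (3.7), we obtain

$$\begin{aligned}
\|u_{i+1}-q\|^2&\le\mu_i\|u_i-q\|^2+\lambda_i\|\hat y_i-q\|^2+2\delta_i\langle a'-q,u_{i+1}-q\rangle\\
&\le(1-\delta_i)\|u_i-q\|^2-(\kappa^3-2K\delta_i)R_i\\
&\quad+\delta_i\Big(2\eta+2M\|a'-a\|+8M^2\delta_i+3M\frac{\epsilon_i}{\delta_i}\Big).
\end{aligned}$$

Choose $i_0$ such that $2K\delta_i\le\kappa^3$ and $8M^2\delta_i+3M\epsilon_i/\delta_i\le\eta$ for $i\ge i_0$. This index does not depend on $a'$ or on the call. For $l\ge i_0$, induction gives

$$\|\Pi_l(a')-q\|^2\le M^2\prod_{i=i_0}^{l}(1-\delta_i)+3\eta+2M\|a'-a\|.$$

Since $\sum_i\delta_i=\infty$, we conclude that $\limsup_n\|\Pi_{l_n}(a_n)-q\|^2\le3\eta$. As $\eta$ is arbitrary, the lemma follows. $\square$

We now turn to the safeguard. Its output is accurate if some initial part of the input is accurate, however badly the remaining part behaves.

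**Lemma 3.4.** *Let $\rho_0>\dots>\rho_m>0$ and let $z_0,\dots,z_m\in H_1$ be arbitrary. Define $c_j$ by $c_0=z_0$ and (3.5). Let $0\le J\le m$ and $p\in H_1$. Then:*

- (i) *$\|c_m-c_J\|\le6\rho_J$;*
- (ii) *if $\|z_j-p\|\le\rho_j$ for all $j\le J$, then $\|c_J-p\|\le3\rho_J$.*

*Proof.* Part (i) follows by summing $\|c_{j+1}-c_j\|\le6(\rho_j-\rho_{j+1})$.

We prove (ii) by induction. It is clear for the index $0$. Let $j<J$ and suppose that $d=\|c_j-p\|\le3\rho_j$. Write $c_{j+1}=(1-s)c_j+sz_{j+1}$, where $s\in(0,1]$ is the coefficient in (3.5). Then

$$\|c_{j+1}-p\|\le d-s(d-\rho_{j+1}).\tag{3.9}$$

If $s=1$ or $d\le3\rho_{j+1}$, the right side is at most $3\rho_{j+1}$. Otherwise $s<1$ and $d>3\rho_{j+1}$, so

$$6(\rho_j-\rho_{j+1})=s\|z_{j+1}-c_j\|\le s(d+\rho_{j+1})\le2s(d-\rho_{j+1}).$$

In this case (3.9) gives $\|c_{j+1}-p\|\le3\rho_j-3(\rho_j-\rho_{j+1})=3\rho_{j+1}$. $\square$

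For the analysis only, let $\bar z_j,\bar g_j,\bar\sigma_j,\bar t_j,\bar\rho_j,\bar c_j$ $(j\ge0)$ be the quantities produced by Steps 1 and 2 when $\Pi_{l_n}$ is replaced by $P_\Gamma$ and Step 2 is continued indefinitely. We call this the *exact run*. All the points $\bar z_j$ lie in $\Gamma$.

**Lemma 3.5.** *Under Assumption 3.1, $p$ is the unique solution of (1.4). In the exact run, $\|\bar z_j-p\|\le\bar\rho_j$ for all $j$, and $\bar\rho_j\to0$.*

*Proof.* Put $e_j=\|\bar z_j-p\|$.

*Case (a).* Taking $x=p$ in (a) gives $p=P_\Gamma f(p)$, and uniqueness follows from $\tau<1$. For $x\in\Gamma$,

$$(1-\tau)\|x-p\|\le\|x-P_\Gamma f(x)\|\le\|x-f(x)\|.\tag{3.10}$$

Thus $e_0\le\bar\rho_0$. Since $\bar z_{j+1}=P_\Gamma f(\bar z_j)$, we get $e_j\le\tau^j\bar\rho_0=\bar\rho_j$.

*Case (b).* Let $y\in\Gamma$. Apply (b) at $x=p+t(y-p)$, divide by $t$, and let $t\downarrow0$. Continuity at $p$ gives $\langle p-f(p),y-p\rangle\ge0$, so $p=P_\Gamma f(p)$. Any solution $x$ of (1.4) satisfies $\langle x-f(x),x-p\rangle\le0$, and hence equals $p$ by (b).

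By (b) and the Cauchy–Schwarz inequality, $\psi(e_0)\le\|\bar g_0\|$. Thus $e_0\le\bar\rho_0$. Suppose that $e_j\le\bar\rho_j$, and put

$$d_j=\bar\rho_j^2-\bar\rho_{j+1}^2=\tfrac12\bar t_j\bar\rho_j\bar\sigma_j=\frac{\bar\rho_j^2\bar\sigma_j^2}{4(\|\bar g_j\|^2+\bar\sigma_j^2)}.\tag{3.11}$$

Then $\bar t_j^2\|\bar g_j\|^2\le d_j\le\bar\rho_j^2/4$. Since $P_\Gamma$ is nonexpansive,

$$e_{j+1}^2\le\|\bar z_j-\bar t_j\bar g_j-p\|^2\le e_j^2-2\bar t_j\psi(e_j)e_j+d_j.$$

If $e_j\ge\bar\rho_j/2$, then $2\bar t_j\psi(e_j)e_j\ge2d_j$, and so $e_{j+1}^2\le\bar\rho_j^2-d_j$. If $e_j<\bar\rho_j/2$, then $e_{j+1}^2\le\bar\rho_j^2/4+d_j\le\bar\rho_j^2-d_j$. In both cases $e_{j+1}\le\bar\rho_{j+1}$.

It follows that $\{\bar z_j\}$ is a bounded sequence in $\Gamma$, so $\{\bar g_j\}$ is bounded. If $\bar\rho_j$ had a positive limit, (3.11) would bound $d_j$ away from zero. This is impossible because $\sum_jd_j\le\bar\rho_0^2$. $\square$

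**Theorem 3.6.** *Suppose that the standing hypotheses of this section, Assumption 3.1 and (C1)–(C3) hold. Then, for every $x_0\in H_1$ and all $l_n\to\infty$ and $m_n\to\infty$, the sequence $\{x_n\}$ generated by the Algorithm converges strongly to the unique point $p\in\Gamma$ with $p=P_\Gamma f(p)$.*

*Proof.* Attach a superscript $n$ to the quantities used in computing $x_n$. For fixed $j$, they are defined for all large $n$. We claim that

$$z_j^n\to\bar z_j,\qquad\rho_j^n\to\bar\rho_j,\qquad c_j^n\to\bar c_j\qquad(n\to\infty).\tag{3.12}$$

By Lemma 3.3, $c_0^n=z_0^n\to P_\Gamma x_0=\bar z_0$. Since $f$ is continuous at $\bar z_0\in\Gamma$ and $\psi^{-1}$ is continuous, we also have $\rho_0^n\to\bar\rho_0$.

Suppose that (3.12) holds for $j$. Continuity of $f$ at $\bar z_j\in\Gamma$ gives $g_j^n\to\bar g_j$. The rules for $t_j$ and $\rho_{j+1}$ are continuous in $(g_j,\rho_j)$ for $\rho_j>0$. Hence $t_j^n\to\bar t_j$ and $\rho_{j+1}^n\to\bar\rho_{j+1}$. The anchors in (3.4) therefore converge to $\bar z_j-\bar t_j\bar g_j$, and Lemma 3.3 gives $z_{j+1}^n\to\bar z_{j+1}$. Formula (3.5) is continuous for $\Delta_j>0$, so $c_{j+1}^n\to\bar c_{j+1}$. This proves (3.12).

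Now fix $J$. For $m_n\ge J$, Lemma 3.4(i) gives

$$\|x_n-p\|\le6\rho_J^n+\|c_J^n-p\|.$$

By Lemma 3.5 and Lemma 3.4(ii), applied to the exact run, $\|\bar c_J-p\|\le3\bar\rho_J$. Together with (3.12), this yields

$$\limsup_{n\to\infty}\|x_n-p\|\le9\bar\rho_J.$$

Finally, $\bar\rho_J\to0$ as $J\to\infty$, by Lemma 3.5. $\square$

**Corollary 3.7.** *Assume the standing hypotheses of this section and (C1)–(C3).*

(i) *Let $f$ be continuous at the points of $\Gamma$, and let $\tau\in(0,1)$ satisfy $\|f(x)-f(y)\|\le\tau\|x-y\|$ for all $x,y\in\Gamma$. Then the Algorithm, in case (a), converges strongly to the unique solution of (1.4).*

(ii) *Let $A:H_1\to H_1$ be continuous at the points of $\Gamma$ and bounded on bounded subsets of $\Gamma$. Let $\eta>0$ satisfy $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in\Gamma$. Then the Algorithm, in case (b) with $f=I-A$ and $\psi(t)=\eta t$, converges strongly to the unique $p\in\Gamma$ such that*

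$$\langle Ap,y-p\rangle\ge0,\quad\forall\,y\in\Gamma.\tag{3.13}$$

*Proof.* For (i), $P_\Gamma f$ is a $\tau$-contraction of $\Gamma$, and its fixed point satisfies Assumption 3.1(a).

For (ii), the bifunction $\langle Ax-\eta x,y-x\rangle$ satisfies Assumption 2.2 on $\Gamma$. Lemma 2.3, applied at the origin with $r=1/\eta$, gives a solution $p$ of (3.13). For $x\in\Gamma$,

$$\langle Ax,x-p\rangle\ge\langle Ap,x-p\rangle+\eta\|x-p\|^2\ge\eta\|x-p\|^2.$$

Thus Assumption 3.1(b) holds. Theorem 3.6 applies in both cases. $\square$

Part (i) covers every contraction $f:C\to C$ allowed in [12, Theorem 3.3], with the same limit. Part (ii) applies to the gradient of a $C^1$ function that is strongly convex on $\Gamma$ only, provided the gradient is bounded on bounded subsets of $\Gamma$.

Theorem 3.6 gives no rate. The following estimate shows that, in case (a) with Lipschitz $f$, the outer loop preserves whatever accuracy the inner routine achieves.

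**Proposition 3.8.** *In case (a) of Theorem 3.6, suppose that $f$ is $\Lambda$-Lipschitz on $H_1$, and put $K=1+(1+2\Lambda)/(1-\tau)$. Let $\omega_n$ be the largest error $\|\Pi_{l_n}(a)-P_\Gamma a\|$ among the calls made in computing $x_n$. If $K\omega_n\le1$, then*

$$\|x_n-p\|\le9\rho_0^n\max\{\tau^{m_n},K\omega_n/\tau\}.$$

*Proof.* We omit the superscript $n$. Put $\hat z_0=P_\Gamma x_0$ and $\hat z_{j+1}=P_\Gamma f(z_j)$. Then $\|z_j-\hat z_j\|\le\omega_n$, and so

$$\|\hat z_{j+1}-p\|\le\tau\|\hat z_j-p\|+\Lambda\omega_n.$$

By (3.10), $\|\hat z_0-p\|\le\rho_0-1+(1+\Lambda)\omega_n/(1-\tau)$. Combining these estimates gives

$$\|z_j-p\|\le\rho_j-\tau^j+K\omega_n.$$

Let $J$ be the largest $j\le m_n$ with $\tau^j\ge K\omega_n$. Then $\|z_j-p\|\le\rho_j$ for $j\le J$, and Lemma 3.4 gives $\|x_n-p\|\le9\rho_0\tau^J$. Either $J=m_n$ or $\tau^{J+1}<K\omega_n$, which proves the estimate. $\square$

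The sequence $\{\rho_0^n\}$ is bounded by (3.12). Hence $O(\log(1/\omega))$ inner calls of accuracy $\omega$ give an error $O(\omega)$.

## 4. An example and the limits of the result

We first give a problem that is covered by Theorem 3.6 but not by the contraction hypothesis of [12].

**Example 4.1.** Let $H_1=\ell^2\times\ell^2$, with points $x=(u,v)$, and let $Q=H_2=\ell^2$. Put

$$C=\{(u,v):u_j\ge0\text{ for all }j\},\qquad L(u,v)=(v_j/j)_{j\ge1},$$

$$S(u,v)=\big((-3u_1,u_2,u_3,\dots),v\big).$$

Take $F_2(y,y')=\|y'\|^2-\|y\|^2$, and let the other bifunctions be zero. The mapping $S$ is bounded, linear and $\frac12$-demimetric, and

$$\Gamma=\{(u,0):u_1=0,\ u_j\ge0\text{ for all }j\}.$$

For $b\in\ell^2$, let

$$\Phi(u,v)=\tfrac14\|u\|^2-\langle b,u\rangle-\tfrac12\|v\|^2,\qquad f(u,v)=(I-\nabla\Phi)(u,v)=(b+u/2,\,2v).$$

Then $f$ is a $\frac12$-contraction on $\Gamma$. By Corollary 3.7, the Algorithm converges strongly to the minimizer of $\Phi$ on $\Gamma$. This is the point $(u,0)$ with $u_1=0$ and $u_j=2\max\{b_j,0\}$ for $j\ge2$.

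On the other hand, $f$ is not nonexpansive on $C$, and $I-f$ is not monotone on any ball. Penalization does not remove the difficulty. For every $c>0$, the function

$$\Phi(x)+c\big(\|Lx\|^2+\operatorname{dist}(x,C)^2+\|x-Sx\|^2\big)$$

is unbounded below along the line $\mathbb R(0,e_j)$ when $j^2>2c$.

We next show that a nonlinear step such as (3.5) is needed. Take $C=Q=H_1=H_2$, $L=I$ and zero bifunctions, so that all resolvents equal $I$ and $\Gamma=Fix(S)$.

A *scheme with prescribed coefficients* produces vectors $\xi_0=0,\xi_1,\xi_2,\dots$. Each $\xi_i$ is a linear combination of the vectors $\xi_j$, $S\xi_j$, $f(\xi_j)$ with $j<i$, and the output $\{x_n\}$ is a prescribed subsequence. The real coefficients may depend on $\tau$, but not otherwise on $S$ or $f$. When started at zero, the following are such schemes:

- iteration (1.3) with prescribed parameters;
- hybrid steepest descent with prescribed steps;
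- our Algorithm in case (a), with $\theta_i=0$ and with $z_{m_n}$ as output in place of $c_{m_n}$.

**Theorem 4.2.** *Let $\tau\in(0,1)$. For every scheme with prescribed coefficients there are a linear firmly nonexpansive $S$ and an affine nonexpansive $f$ on a separable Hilbert space such that $f$ is a $\tau$-contraction on $\Gamma=Fix(S)$ and $\{x_n\}$ does not converge weakly to the solution of (1.4).*

*Proof.* Regard the complex space $\ell^2(\mathbb C)$ as a real Hilbert space. Consider

$$Sx=(s_jx_j)_j,\qquad f(x)=(\zeta_jx_j+b_j)_j,$$

where $s_j\in[0,1]$, $|\zeta_j|\le1$ and $b\in\ell^2(\mathbb C)$. These mappings are respectively firmly nonexpansive and nonexpansive. By induction, there are real polynomials $W_n$ in two variables, depending only on the scheme, such that

$$x_n=\big(W_n(s_j,\zeta_j)b_j\big)_j.$$

Suppose that the scheme converges weakly to $p$ whenever $f$ is a $\tau$-contraction on $\Gamma$.

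First take $s_j=1$ and $\zeta_j=\zeta\in[0,\tau]$ for all $j$, with $b\ne0$. Then $\Gamma$ is the whole space and $p=b/(1-\zeta)$. Hence

$$W_n(1,\zeta)\to\frac1{1-\zeta},\qquad0\le\zeta\le\tau.\tag{4.1}$$

Next let the pairs $(s_j,\zeta_j)$ belong to $[0,1)\times\{|\zeta|\le1\}$ and be dense in that set. Then $\Gamma=\{0\}$, so $f$ is a $\tau$-contraction on $\Gamma$ for every $b$. Thus $\{x_n\}$ is bounded for every $b$. The uniform boundedness principle gives a number $K$ such that $|W_n(s_j,\zeta_j)|\le K$ for all $n$ and $j$. By density and continuity,

$$|W_n(1,\zeta)|\le K,\qquad|\zeta|\le1.$$

By Montel's theorem, a subsequence of $\{W_n(1,\cdot)\}$ converges on the open unit disc to a holomorphic function bounded by $K$. By (4.1) and the identity theorem, this function is $1/(1-\zeta)$. That function is unbounded on the disc, a contradiction. $\square$

Finally, we show that the contraction constant must be supplied, even to a fully adaptive method. Let $H=\ell^2(\mathbb R^2)$, whose points have blocks $x^{(i)}\in\mathbb R^2$. Define the affine nonexpansive mapping $f:H\to H$ by

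$$f(x)^{(i)}=(1-2^{-i})x^{(i)}+2^{-i}(i,0),\qquad i\ge1.\tag{4.2}$$

Take $C=Q=H_1=H_2=H$, $L=S=I$, $F_2=\phi_1=\phi_2=0$ and $F_1(x,y)=h(y)-h(x)$, where $h:H\to\mathbb R$ is continuous and convex. Then $\Gamma=\operatorname{argmin}h$, and $T_r^1y$ is the minimizer of $h+\frac1{2r}\|\cdot-y\|^2$.

A *deterministic resolvent method* knows all the data except $h$. At step $n$ it chooses $r_n>0$ and $y_n\in H$, receives $T^1_{r_n}y_n$, and outputs $x_n$. Its choices are arbitrary functions of the answers received so far. A method that makes several queries per output is put in this form by repeating outputs.

**Theorem 4.3.** *Let $f$ be given by (4.2). For every deterministic resolvent method there is a continuous convex function $h$ such that $\Gamma\ne\emptyset$, the mapping $f$ is a contraction on $\Gamma$, and $\{x_n\}$ does not converge weakly to the solution of (1.4).*

*Proof.* For integers $N\ge\nu\ge1$ and a closed interval $E\subseteq[0,1]$ of positive length, define the closed convex cone

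$$D(\nu,E,N)=\big\{x:\ x^{(\nu)}=t(1,\omega)\text{ for some }t\ge0,\ \omega\in E;\ \ x^{(i)}=0\text{ for }i\le N,\ i\ne\nu\big\}.$$

We answer the queries while maintaining a triple $(\nu,E,N)$, initially $(1,[0,1],1)$.

*Answering a query.* Given $(r_n,y_n)$, increase $N$ by at least one, and replace $E$ by a closed subinterval of positive length at most half that of $E$. Do this so that the resulting cone $D_n$ does not contain $y_n$, unless $y_n=0$.

Such a choice exists. If $y_n$ has a nonzero block with index different from $\nu$, take $N$ at least that index. Otherwise a nonzero $y_n$ lies on at most one ray $\mathbb R_+(1,\omega)$ in block $\nu$, and we choose $E$ to omit this $\omega$.

Next choose $a_n\in(0,1]$ as specified below, put

$$h_n=\max_{i\le n}a_i\operatorname{dist}(\cdot,D_i)^2,$$

and answer with the minimizer $s_n$ of $h_n+\frac1{2r_n}\|\cdot-y_n\|^2$.

*Switching.* If the output then satisfies $\|x_n\|\ge\nu/2$, replace $(\nu,E,N)$ by $(N+1,[0,1],N+1)$. This also makes the cone smaller, so $D_1\supseteq D_2\supseteq\cdots$.

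*Choice of $a_n$.* If $y_n=0$, then $s_n=0$. If $y_n\ne0$, then $h_n(s_n)>0$. Indeed, $h_n(s_n)=0$ would give $s_n\in D_n$ and $0\le h_n\le\|\cdot-s_n\|^2$. Then $\partial h_n(s_n)=\{0\}$, which forces $y_n=s_n\in D_n$, contrary to the choice of $D_n$. We can therefore choose each $a_n\in(0,1]$ so that

$$a_n\|s_i\|^2\le h_i(s_i),\qquad i<n.\tag{4.3}$$

*Consistency.* Put $h=\sup_nh_n$. This function is convex and satisfies $0\le h\le\|\cdot\|^2$, so it is continuous. Its set of minimizers is $\Gamma=\bigcap_nD_n$.

Every $D_i$ contains $0$, so (4.3) gives $h(s_n)=h_n(s_n)$. Since $h\ge h_n$, the point $s_n$ also minimizes $h+\frac1{2r_n}\|\cdot-y_n\|^2$. Thus all the answers are the true resolvent values for $h$.

*Finitely many switches.* Suppose that there are only finitely many switches, and let $\nu$ be the final index. Then $\Gamma$ is a ray $\mathbb R_+(1,\omega)$ in block $\nu$, with $\omega\in[0,1]$, and $f$ is a $(1-2^{-\nu})$-contraction on $\Gamma$. By (4.2), the solution $p$ of (1.4) is the projection of $(\nu,0)$ onto this ray. Hence

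$$\|p\|=\frac{\nu}{\sqrt{1+\omega^2}}\ge\frac\nu{\sqrt2}.$$

But $\|x_n\|<\nu/2$ for all large $n$, so $\{x_n\}$ does not converge weakly to $p$.

*Infinitely many switches.* In this case $\nu\to\infty$ and $\Gamma=\{0\}$, on which $f$ is trivially a contraction. The outputs at the switches satisfy $\|x_n\|\ge\nu/2$. Thus $\{x_n\}$ is unbounded and does not converge weakly. $\square$

Theorem 4.3 applies in particular to (1.3), with any deterministic parameter rule based on the iterates and resolvent values. By Corollary 3.7, each problem constructed in its proof is solved by our Algorithm once a valid $\tau$ is supplied. Thus, for continuous $f$ and each $\tau<1$, one method solves all problems of Section 3 in which $f$ is a $\tau$-contraction on $\Gamma$, while no deterministic resolvent method solves the union of these classes.
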